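# The price of exact validity for predictive distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much efficiency is lost when a randomized predictive distribution must be exactly valid, at every sample size, under a given model for IID observations. For any dominated model and any regular forecaster, we find and attain the smallest asymptotic mean squared distance from the forecaster to an exactly valid predictive distribution. The answer is governed by a Zariski tangent space of the model, which can be much larger than the space of scores. This gives a dichotomy for regular Gaussian regression models $y=\lambda\psi(w'x)+\sigma\xi$ with meromorphic $\psi$ and an unknown non-atomic distribution of $x$. If $\psi$ is rational, some exactly valid predictive distribution is within $o(n^{-1/2})$ of the maximum likelihood one, for almost all parameter values. If $\psi$ is not rational, every predictive distribution that is exactly valid under the parametric model is valid for IID observations from any distribution absolutely continuous with respect to the model, and it pays the full nonparametric price.

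**Keywords** Conformal prediction · Exact validity · Nonlinear regression · Predictive distributions · Zariski tangent space

## 1 Introduction

This paper studies predictive distributions whose value at the true label is exactly uniform under a given statistical model. This is the notion of validity used by Schweder and Hjort (2016) and Shen et al. (2018). In parametric statistics it is usually achieved by means of a pivot (Lawless and Fredette 2005) or by conditioning on a sufficient statistic (Faulkenberry 1973). Where these devices do not help, as in most nonlinear regression problems, one settles for approximate calibration (Beran 1990; Barndorff-Nielsen and Cox 1996).

Vovk et al. (2019b) showed that conformal prediction gives exactly valid predictive distributions under the general IID model. Following Burnaev and Vovk (2014), they asked what this costs when a parametric model is true. In Gaussian linear regression, their Least Squares Prediction Machine (LSPM) differs from Student's predictive distribution by $n^{-1/2}$ times an asymptotically Gaussian process. Their comparison raises two questions. Is this cost unavoidable? And is there, beyond linear regression, an exactly valid parametric procedure that avoids it?

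We start in Sect. 2 by attaching to a model its *Zariski tangent space*, the set of directions in which all polynomial identities of the model continue to hold to first order. In Sect. 3 we use these identities to correct a conformal predictive system, and the result is exactly valid under the model. Section 4 shows that it is asymptotically the closest valid system to a given regular forecaster, and computes the distance. In particular, the cost found for the LSPM cannot be reduced.

Section 5 applies the theory to regression. Consider two standard saturation curves with Gaussian noise and continuously distributed objects:
$$
y=\lambda\frac{wx}{1+wx}+\sigma\xi
\qquad\text{and}\qquad
y=\lambda(1-e^{-wx})+\sigma\xi .
$$
For the first, exact validity is asymptotically free at almost all parameter values. For the second, exact parametric validity already implies nonparametric validity, so the latter costs nothing extra. The proofs are collected in Sect. 6, and Sect. 7 concludes.

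The closest earlier ideas come from unbiased estimation and similar tests. Orthogonality to unbiased estimators of zero goes back to Lehmann and Scheffé (1950). Wijsman (1958) and Linnik (1968) built similar tests from polynomial and analytic constraints on exponential families, and polynomial identities of models are a main subject of algebraic statistics (Drton et al. 2009). Pfanzagl (1993) showed that exact unbiasedness can prevent asymptotic efficiency. Messig and Strawderman (1993) found quantal response models with a complete statistic of higher dimension than the parameter. The degeneracy of conditioning in logistic regression is also well known (see Barber and Janson 2022).

Within conformal prediction, parametric and other forecasters are conformalized by Eck and Crawford (2019) and Vovk et al. (2019a). Areces et al. (2024) and Gui et al. (2026) give lower bounds on rates under other coverage requirements. Vovk (2025) studies the universality of conformal prediction among methods valid under the whole IID model.

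Our efficiency results are asymptotic and pointwise in the data-generating distribution. The construction is an existence proof and is not tuned for practical use. The lower bounds rely on exactness and do not apply to procedures whose calibration error is merely small.

## 2 Predictive distributions valid for a model

An *observation* $z=(x,y)$ consists of an *object* $x$, in a Borel subset $\mathbf X$ of a Euclidean space, and a *label* $y\in\mathbb R$. A *model* $\mathcal M$ is a set of probability measures on $\mathbf Z:=\mathbf X\times\mathbb R$. The *IID model* consists of all of them. The training observations $z_1,\dots,z_n$ and the test observation $z$ are drawn independently from some $P$, and $\tau$ is an independent uniform random number in $[0,1]$.

**Definition 1** A *predictive system* specifies, for each $n$, a measurable function $Q(z_1,\dots,z_n,(x,y),\tau)\in[0,1]$ such that:

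R1a It is increasing (in the wide sense) in $y$ and in $\tau$.

R1b It tends to $0$ as $y\to-\infty$ when $\tau=0$, and to $1$ as $y\to\infty$ when $\tau=1$.

It is *valid for* $\mathcal M$ if, in addition:

R2 For all $n$ and all $P\in\mathcal M$, the random variable $Q_n:=Q(z_1,\dots,z_n,z,\tau)$ is uniform on $[0,1]$.

For the IID model these are the randomized predictive systems of Vovk et al. (2019b). As there, validity is marginal: we do not condition on the objects.

### 2.1 Identities and the Zariski tangent space

Let $L^2_0(P)$ be the space of square integrable functions with mean zero. The notation $\|\cdot\|$ always stands for an $L^2$ norm.

**Definition 2** An *identity* of $\mathcal M$ of degree $d$ is a bounded measurable $f:\mathbf Z^d\to\mathbb R$ with $\int f\,dP^d=0$ for all $P\in\mathcal M$. Its *gradient* at $P\in\mathcal M$ is $\dot f(z):=\sum_{i=1}^d\mathbb E(f\mid z_i=z)$, so that
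$$
\langle\dot f,h\rangle=\mathbb E\Bigl[f(z_1,\dots,z_d)\sum_{i=1}^d h(z_i)\Bigr],\qquad h\in L^2_0(P). \tag{1}
$$
The *Zariski tangent space* $T_P$ is the set of $h\in L^2_0(P)$ orthogonal to the gradients of all identities. We write $\Pi$ for the orthogonal projection onto $T_P$.

Symmetrizing an identity or adding dummy arguments does not change its gradient, so the gradients form a linear space. When the observations take finitely many values, identities correspond to polynomials vanishing on $\mathcal M$, which explains the name.

Differentiating $\int f\,dP^d=0$ along a smooth path in $\mathcal M$ shows that $T_P$ contains the score of the path. In particular, $T_P=L^2_0(P)$ for the IID model.

### 2.2 Oracles

An *oracle* is a forecaster that we would like to imitate. It measurably assigns to $z_1,\dots,z_n$ a function $F_n(z)=F_n(y\mid x)\in(0,1)$ that increases in $y$ from $0$ to $1$. It need not be valid.

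**Definition 3** An oracle is *regular* at $P\in\mathcal M$ if there are a function $u=u(z)$, uniform on $[0,1]$ under $P$, and a kernel $\kappa\in L^2(P^2)$, with $\kappa(z,\cdot)\in T_P$ for almost all $z$, such that:

O1 $\bigl\|F_n(z)-u(z)-\frac1n\sum_{i=1}^n\kappa(z,z_i)\bigr\|=o(n^{-1/2})$.

O2 $\mathbb E(F_n(z)-u(z))^4=O(n^{-2})$.

For such an oracle and $\alpha\in[0,1]$, define elements of $L^2_0(P)$ by
$$
g_\alpha:=\mathbf 1_{\{u\le\alpha\}}-\alpha,\qquad
\bar\kappa_\alpha:=\mathbb E\bigl(\kappa(z,\cdot)\mid u(z)=\alpha\bigr),\qquad
r_\alpha:=\Pi g_\alpha-\bar\kappa_\alpha .
$$
The *price* of validity for $\mathcal M$ at $P$ is
$$
V_{\mathcal M}(P):=\int_0^1\|r_\alpha\|^2\,d\alpha. \tag{2}
$$

Our main example is maximum likelihood. Fix a probability measure $\nu_0$ on $\mathbf X$, and let $\mathcal N$ be the set of probability measures whose densities with respect to $\nu_0$ are bounded away from $0$ and $\infty$. A *smooth parametric model* consists of the measures $\nu(dx)\,q_\eta(y\mid x)\,dy$, where $\nu\in\mathcal N$ and $\eta$ is in the interior of a compact box $H$. It must satisfy the following, for some constant $C$:

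S1 We have $0<q_\eta(y\mid x)\le Ce^{-y^2/C}$. The function $\log q_\eta$ is three times continuously differentiable in $\eta$ near $H$, and these derivatives are bounded by $C(1+|y|)^C$.

S2 Different $\eta\in H$ give different measures, and the Fisher information for $\eta$ is nonsingular.

The *maximum likelihood oracle* outputs the distribution function of $q_{\hat\eta}(\cdot\mid x)$, where $\hat\eta$ maximizes the likelihood over $H$.

**Proposition 1** *Let $P$ belong to a smooth parametric model contained in $\mathcal M$, and let $\Pi_0$ be the projection onto the span of the scores for $\eta$. The maximum likelihood oracle is regular at $P$, with $u$ the true conditional distribution function, and*
$$
V_{\mathcal M}(P)=\int_0^1\bigl(\|\Pi g_\alpha\|^2-\|\Pi_0g_\alpha\|^2\bigr)\,d\alpha. \tag{3}
$$

## 3 Zariski Prediction Machine

In this section we fix an oracle and a model $\mathcal M$ that is either dominated or the IID model. We define a predictive system that we call the Zariski Prediction Machine (ZPM).

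Conformal calibration at level $\alpha$ introduces a random error, the sample mean of $g_\alpha$. The part of this error orthogonal to $T_P$ can be approximated by unbiased estimates of zero. It can therefore be removed without affecting validity.

### 3.1 Small unbiased estimates of zero

**Lemma 1** *There are symmetric identities $f_1,f_2,\dots$, with $f_l$ of degree at most $l$ and $|f_l|\le l$, whose gradients are dense in the orthogonal complement of $T_P$ in $L^2_0(P)$ for every $P\in\mathcal M$.*

Set
$$
L:=\lfloor\ln n\rfloor,\quad J:=L^2,\quad m:=\lfloor n/L\rfloor,\quad N:=\lfloor(n-3m)/2\rfloor,\quad \delta:=L^3/\sqrt n .
$$
From some absolute (and very large) $n_0$ on,
$$
\min(m,N)\ge2L,\qquad 4L^4\le N\delta^2,\qquad 4\delta+1/N<1/J. \tag{4}
$$
For $n<n_0$ we let the ZPM be the Dempster–Hill procedure (Vovk et al. 2019b, Sect. 5.1), which is valid for the IID model. From now on $n\ge n_0$.

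Let $f$ be one of $f_1,\dots,f_L$, of degree $d$, and take $N$ observations. Let $\bar f$ be the average of $f(z_I)$ over all $d$-element sets $I$ of them. Let $\bar f_{-I}$ be the same average over the sets disjoint from $I$. Truncating $\bar f$ would introduce a bias, so we use instead
$$
W:=\binom Nd^{-1}\sum_I f(z_I)\,\chi(\bar f_{-I}),\qquad \chi(s):=\min\{1,(2-|s|/\delta)^+\}. \tag{5}
$$

**Lemma 2** *We always have $|W|\le2\delta$. Under $P\in\mathcal M$, $\mathbb EW=0$ and $\|W-\frac1N\sum_i\dot f(z_i)\|=o(n^{-1/2})$, uniformly in $f\in\{f_1,\dots,f_L\}$.*

### 3.2 The ZPM in an explicit form

Divide the training sequence, in this order, into a *pilot set* and a *selection set* of size $m$ each, two *folds* of size $N$ each, at most one spare observation, and a *hold-out set* of size $m$. Thus $F_m$ uses the pilot set, and $F_{n-m}$ uses everything except the hold-out set.

Each observation, including the test one, gets its own independent auxiliary variables: $k$, uniform on $\{1,2\}$, and $\omega,\tau',\tau''$, uniform on $[0,1]$. All ties are broken by $\omega$.

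**Algorithm 1** Zariski Prediction Machine

1. For $1\le j<J$ and $l\le L$, with $d$ the degree of $f_l$, average
$$
d^2f_l(z_1,\dots,z_d)f_l(z_1,z_{d+1},\dots,z_{2d-1})-2d\,\mathbf 1_{\{F_m(z_1)\le j/J\}}f_l(z_1,\dots,z_d) \tag{6}
$$
over $\lfloor m/(2L)\rfloor$ disjoint groups of observations from the selection set. Let $l_j$ be the first $l$ minimizing this average.
2. Let $W_j^1$ and $W_j^2$ be the statistics (5) for $f_{l_j}$ on the two folds.
3. For the test observation and for each hold-out observation, let $R^\circ$ be the number of observations in its fold $k$ that have a smaller value of $F_m$. Define its preliminary p value and its *cell* by
$$
p^\circ:=\frac{R^\circ+\tau'}{N+1},\qquad c:=1+\bigl|\{1\le j<J\mid p^\circ>j/J+W_j^{3-k}\}\bigr| .
$$
4. Suppose the cell $c$ of the test observation contains $M$ hold-out observations, $R$ of which have a smaller value of $F_{n-m}$. Set
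$$
p:=\frac1J\Bigl(c-1+\frac{R+\tau''}{M+1}\Bigr).
$$
5. Return as $Q(z_1,\dots,z_n,z,\tau)$ the $\tau$-quantile of the distribution of $p$ over all auxiliary variables. For $\tau=0$ and $\tau=1$ use the end-points of its support.

Step 4 is a Mondrian conformal transducer in the sense of Vovk et al. (2005). By Step 5, $Q_n$ and $p$ have the same joint distribution with the observations.

**Theorem 1** *For every oracle, the ZPM is a predictive system valid for $\mathcal M$. For every $P$, whether in $\mathcal M$ or not,*
$$
\sup_\alpha|\mathbb P(Q_n\le\alpha)-\alpha|\le2n^{-1/2}\ln^3n .
$$

## 4 Asymptotic efficiency

We compare a predictive system with the oracle at the test observation. Set
$$
G_n:=\sqrt n\,\bigl(Q_n-F_n(z)\bigr),\qquad Z_n:=\frac1{\sqrt n}\sum_{i=1}^n r_{u(z)}(z_i).
$$
Thus $\mathbb EG_n^2$ is $n$ times an expected squared distance of Cramér–von Mises type, and $\mathbb EZ_n^2=V_{\mathcal M}(P)$.

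**Theorem 2** *Let $\mathcal M$ be any model, and let the oracle be regular at $P\in\mathcal M$. Every predictive system valid for $\mathcal M$ satisfies*
$$
\liminf_{n\to\infty}\mathbb EG_n^2\ge V_{\mathcal M}(P).
$$
*Moreover, along any subsequence on which $\mathbb EG_n^2$ is bounded,*
$$
\mathbb EG_n^2=V_{\mathcal M}(P)+\mathbb E(G_n-Z_n)^2+o(1). \tag{7}
$$

**Theorem 3** *Let $\mathcal M$ be dominated or be the IID model. At every $P\in\mathcal M$ where the oracle is regular, the ZPM satisfies $\mathbb E(G_n-Z_n)^2\to0$, and so $\mathbb EG_n^2\to V_{\mathcal M}(P)$.*

Hence (2) is the exact price, and all systems attaining it agree up to $o(n^{-1/2})$. Since $Z_n$ does not involve $\tau$, the effect of randomization on the ZPM is $o(n^{-1/2})$ in $L^2$.

### 4.1 Comparison with the LSPM

Consider the Gaussian regression model
$$
y=\mu(x,\theta)+\sigma\xi,\qquad x\sim\nu\in\mathcal N,\quad \xi\sim N(0,1)\text{ independent of }x, \tag{8}
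$$
where $(\theta,\sigma)$ is in the interior of a compact box on which $\sigma>0$. The following assumptions make it a smooth parametric model.

A1 The function $\mu$ is three times continuously differentiable in $\theta$ near the box. It and these derivatives are bounded uniformly in $x$.

A2 Different $\theta$ in the box give different elements $\mu(\cdot,\theta)$ of $L^2(\nu_0)$, and the components of $\nabla_\theta\mu(\cdot,\theta)$ are linearly independent in $L^2(\nu_0)$.

Let $\rho\in[0,1]$ be the squared norm, in $L^2(\nu)$, of the projection of the constant $1$ onto the span of these components.

**Corollary 1** *Under A1–A2, the price of validity for the IID model at a distribution (8), relative to the maximum likelihood oracle, is*
$$
\frac16-\frac{6\rho+1}{12\sqrt3\,\pi}\ \ge\ \frac16-\frac7{12\sqrt3\,\pi}\approx0.059. \tag{9}
$$

For linear regression with an intercept, $\rho=1$. Then (9) equals $\int\operatorname{var}Z(t)\,\phi(t)\,dt$, where $Z$ is the limiting process of the LSPM in Vovk et al. (2019b, Theorem 2) and $\phi$ is the standard Gaussian density. In this sense no system valid for the IID model improves on the LSPM.

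## 5 Rational and transcendental models

Now let $\mathcal M$ be the parametric model (8) itself. We add one assumption, which holds for linear models and for models with an amplitude parameter.

A3 For each interior $\theta$ and each $a$ close enough to $1$, we have $a\mu(\cdot,\theta)=\mu(\cdot,\theta')$ for some interior $\theta'$.

Call $\mu$ *rational* if it is a ratio of two polynomials in $\theta$ of bounded degree, with coefficients measurable in $x$ and with the denominator nonzero on the box.

**Theorem 4** *Assume A1–A3, and let $\mu$ be rational. For Lebesgue almost all $\theta$, all $\sigma$, and all $\nu\in\mathcal N$, the space $T_P$ is spanned by the scores for $(\theta,\sigma)$ and the mean zero functions of $x$. Consequently, the ZPM with the maximum likelihood oracle is valid for (8) and satisfies $\|Q_n-F_n(z)\|=o(n^{-1/2})$ at all these $P$.*

Validity holds at all parameter values. The exceptional null set concerns only efficiency.

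Call $\mu$ *algebraically free* if, for every $k$ and $\nu_0^k$-almost all $(x_1,\dots,x_k)$, the functions $\theta\mapsto\mu(x_i,\theta)$ are algebraically independent.

**Theorem 5** *Assume A1–A3, and let $\mu$ be algebraically free. Then every symmetric identity of (8) vanishes almost everywhere. Every predictive system valid for (8) is valid for all $P\ll\nu_0\times\mathrm{Lebesgue}$. The price of validity for (8), relative to the maximum likelihood oracle, equals the nonparametric price (9).*

The first statement implies that the output of a valid system is uniform conditionally on almost every multiset of $n+1$ observations. This is the property on which conformal prediction is built.

For single-index models with a meromorphic link there is no third possibility.

**Theorem 6** *Let $\mathbf X$ be compact, $\nu_0$ be non-atomic, and $\mu(x,\theta)=\lambda\psi(w'x)$, where $\theta=(\lambda,w)$ and $\lambda>0$. Suppose $\psi$ is meromorphic on $\mathbb C$, is real on the real axis, and has no poles in the range of $w'x$. Assume A2. If $\psi$ is a rational function, the conclusions of Theorem 4 hold. Otherwise, those of Theorem 5 hold.*

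The second case includes exponential, logistic, probit, Gompertz, and sinusoidal curves. The assumption that $\nu_0$ is non-atomic matters. For bounded integer objects, $\lambda(1-e^{-wx})$ is rational in $(\lambda,e^{-w})$, and Theorem 4 applies.

Both phenomena also occur outside Gaussian regression.

**Proposition 2** *Let $\mathbf X$, $\nu_0$, and $\psi$ be as in Theorem 6, with $\psi$ not rational, and let $x\sim\nu\in\mathcal N$. Let $y$ given $x$ be Bernoulli with mean $\psi(w'x)$, or Poisson with mean $\lambda\psi(w'x)$, the parameters ranging over an open box on which these means are admissible. A predictive system valid for this model is valid for every $P$ whose object distribution is absolutely continuous with respect to $\nu_0$ and whose labels lie in $\{0,1\}$, respectively $\{0,1,2,\dots\}$.*

**Proposition 3** *Let objects be absent, and let $\mathcal M$ consist of Gaussian mixtures with a fixed number of components. Suppose the parameters range over the interior of a compact box on which the weights and variances are positive and the means lie in disjoint intervals. Relative to the maximum likelihood oracle, $V_{\mathcal M}(P)=0$ for almost all parameter values.*

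## 6 Proofs and calculations

### 6.1 Proofs for Sect. 2

**Proof of Proposition 1**

Let $\eta$ be the true parameter. Set $\ell_n(\eta'):=\frac1n\sum_i\log(q_{\eta'}/q_\eta)(y_i\mid x_i)$ and $\ell:=\mathbb E\ell_n$. By S2 and compactness, $-\ell(\eta')\ge a|\eta'-\eta|^2$ on $H$ for some $a>0$. Since $\ell_n(\hat\eta)\ge0$,
$$
a|\hat\eta-\eta|^2\le(\ell_n-\ell)(\hat\eta)\le|\hat\eta-\eta|\sup_H|\nabla(\ell_n-\ell)| .
$$
For $s>\max(2,\dim H)$, Sobolev's inequality bounds the supremum by the $L^s(H)$ norms of the first two derivatives of $\ell_n-\ell$. By S1 and the Marcinkiewicz–Zygmund inequality, these norms have $s$th moments $O(n^{-s/2})$. So all moments of $\sqrt n(\hat\eta-\eta)$ are bounded.

Let $\mathbf s$ be the score vector and $\mathcal J$ the Fisher information. The usual expansion
$$
\sqrt n(\hat\eta-\eta)=n^{-1/2}\sum_i\mathcal J^{-1}\mathbf s(z_i)+o_P(1)
$$
(van der Vaart 1998, Theorem 5.39) therefore holds in $L^2$. By S1, the distribution function $F_\eta$ of $q_\eta$ has bounded first and second derivatives in $\eta$. This gives O1 and O2 with
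$$
\kappa(z,z')=\nabla F_\eta(y\mid x)'\mathcal J^{-1}\mathbf s(z').
$$

Since $u$ is independent of $x$, differentiation under the integral sign gives $\mathbb E(\nabla F_\eta(y\mid x)\mid u=\alpha)=\mathbb E(g_\alpha\mathbf s)$. Hence $\bar\kappa_\alpha=\Pi_0g_\alpha$. The scores lie in $T_P$, and (3) follows. ∎

### 6.2 Proofs for Sect. 3

**Proof of Lemma 1**

For the IID model take $f_l:=0$. Otherwise, let the probability measure $P_0$ dominate $\mathcal M$. For integers $d$ and $C$, the symmetric identities of degree $d$ bounded by $C$ form a subset of the separable space $L^1(P_0^d)$. Choose a countable dense subset of it.

For uniformly bounded functions, convergence in $L^1(P_0^d)$ implies convergence in $L^2(P^d)$ for each $P\in\mathcal M$, and so convergence of the gradients. Enumerate the union of the chosen subsets, inserting zeros to meet the bounds on the degree and size of $f_l$. ∎

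**Proof of Lemma 2**

A fraction at most $d^2/N$ of the $d$-element sets meets $I$. So $|\bar f_{-I}-\bar f|\le2L^3/N\le\delta/2$. The function $\chi$ is $(1/\delta)$-Lipschitz and $|s\chi(s)|\le\delta$. By (4),
$$
|W|\le|\bar f\chi(\bar f)|+\frac{2L^4}{N\delta}\le2\delta .
$$
Under $P\in\mathcal M$, each term of (5) has mean zero because its two factors are independent.

We have $W=\bar f$ unless $|\bar f|>\delta/2$. By Hoeffding's (1963) inequality for U-statistics, this event has probability at most $2\exp(-\lfloor N/d\rfloor\delta^2/(8L^2))$. The exponent has magnitude at least a constant times $L^3$, so the probability decreases faster than any power of $n$.

Finally, in the Hoeffding decomposition (van der Vaart 1998, Chapters 11–12), averaging multiplies the variance contributed by the terms of order $j$ by $\binom dj/\binom Nj\le(d/N)^j$. The first-order part of $\bar f$ is $\frac1N\sum_i\dot f(z_i)$. The rest therefore has norm at most $L^2/N$. ∎

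**Proof of Theorem 1**

By (4), the thresholds $j/J+W_j^k$ increase in $j$ and lie in $(1/N,1-1/N)$.

Fix the auxiliary variables and increase the test label. Then $p^\circ$ and $c$ increase. While $c$ is constant, $M$ is constant and $R$ increases. Since $p\in[(c-1)/J,c/J]$, it follows that $p$ increases, and so do its quantiles. This gives R1a.

For small enough $y$, both $F_m(z)$ and $F_{n-m}(z)$ are below their values at all training observations. Then $c=1$ and $R=0$, so the support of $p$ starts at $0$. The case of large $y$ is symmetric. This gives R1b.

Condition on the test observation's $k$, the pilot and selection sets, and fold $3-k$. The test observation is exchangeable with fold $k$, so $p^\circ$ is uniform. Hence
$$
\mathbb P(c\le j)=j/J+\mathbb EW_j^1,\qquad 1\le j<J. \tag{10}
$$
The last term is at most $2\delta$ in absolute value. It is zero for $P\in\mathcal M$, by Lemma 2 applied conditionally on the pilot and selection sets.

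Next condition on the first $n-m$ observations, their auxiliary variables, and the cells of all hold-out and test observations. The observations in any one cell are then IID, so $(R+\tau'')/(M+1)$ is uniform. Thus the distribution function of $p$ is the linear interpolation of (10), which proves both claims. ∎

### 6.3 Proofs for Sect. 4

In this subsection, $o(\cdot)$ in an equality between random variables refers to the $L^2$ norm. For $K\in L^2(P^2)$ with mean zero in its second argument, set
$$
S_n[K]:=n^{-1/2}\sum_{i=1}^nK(z,z_i).
$$
The map $S_n$ is a linear isometry. The sequence $S_n[K]^2$ is uniformly integrable, since bounded kernels are dense and give bounded fourth moments.

We identify a family such as $(r_\alpha)$ with the kernel $r_{u(z)}(z')$, so that $Z_n=S_n[r]$. We write $b\otimes h$ for the kernel $b(u(z))h(z')$.

**Lemma 3** *Let $v_n\in[0,1]$ be random variables with $\sqrt n(v_n-u)$ bounded in $L^2$. Let $b\in C[0,1]$, $B(t):=\int_0^tb$, and $h\in L^2_0(P)$. Then*
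$$
\mathbb E\Bigl[(B(v_n)-B(u))\sum_{i=1}^nh(z_i)\Bigr]-\mathbb E\bigl[\sqrt n(v_n-u)S_n[b\otimes h]\bigr]\to0 .
$$

*Proof* Write $B(v_n)-B(u)=(v_n-u)(b(u)+\epsilon_n)$, where $\epsilon_n$ is bounded and tends to $0$ in probability. Uniform integrability gives $\|\epsilon_nS_n[1\otimes h]\|\to0$. Now apply the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 2**

It suffices to prove (7), so we work along a subsequence on which $\sqrt n(Q_n-u)$ is bounded in $L^2$. Take $b$ and $B$ as in Lemma 3, and $h\in T_P$.

By validity, $\int_0^1B(Q(\cdot,\tau))\,d\tau-\int_0^1B$ is an identity of degree $n+1$. So (1) gives
$$
\mathbb E\Bigl[B(Q_n)\sum_{i=1}^nh(z_i)\Bigr]=-\mathbb E[B(Q_n)h(z)]\to-\mathbb E[B(u)h(z)]=\int_0^1b(\alpha)\langle\Pi g_\alpha,h\rangle\,d\alpha .
$$
Since $u$ is independent of the training sequence, we may subtract $B(u)$ from $B(Q_n)$ on the left. Lemma 3 then shows that $\mathbb E[\sqrt n(Q_n-u)S_n[b\otimes h]]$ has the same limit. On the other hand, O1 gives
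$$
\mathbb E\bigl[\sqrt n(F_n(z)-u)S_n[b\otimes h]\bigr]\to\int_0^1b(\alpha)\langle\bar\kappa_\alpha,h\rangle\,d\alpha .
$$
Subtracting, we get $\mathbb E[G_nS_n[K]]\to\langle r,K\rangle$ for $K=b\otimes h$.

Linear combinations of these kernels are dense in $L^2([0,1];T_P)$, which contains $r$. Therefore $\mathbb E[G_nZ_n]\to\|r\|^2=V_{\mathcal M}(P)$, which is equivalent to (7). ∎

The next lemma describes the effect of recalibrating a slightly perturbed uniform variable. It is a one-dimensional version of the barycentric projection in optimal transport (cf. Ambrosio et al. 2008).

**Lemma 4** *Let $\mathcal G_n$ be a σ-algebra that is independent of $z$ and makes $z_1,\dots,z_n$ measurable. Suppose that, conditionally on $\mathcal G_n$, $v_n$ is uniform on $[0,1]$ and $s_n$ is an increasing function of $v_n$. If $\sqrt n(s_n-u)=S_n[\kappa]+o(1)$, then $\sqrt n(v_n-u)=S_n[\kappa-\bar\kappa]+o(1)$.*

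*Proof* Let $d_1$ and $d_2$ denote the Wasserstein distances, of orders 1 and 2, from a distribution to the uniform one. We first show that, for a bounded random vector $a=a(z)$ with $\mathbb E(a\mid u)=0$,
$$
d_2(u+t'a)=o(|t|)\qquad(t\to0). \tag{11}
$$
The two quantile functions differ by $O(|t|)$ uniformly, so $d_2^2\le O(|t|)\,d_1$. It is enough to show $d_1=o(|t|)$.

Approximate $a$ uniformly within $\epsilon$ by a vector $\tilde a$ with finitely many values $a_j$. Set $\pi_j(\alpha):=\mathbb P(\tilde a=a_j\mid u=\alpha)$, extended by zero outside $[0,1]$. At $\alpha$, the distribution functions of $u$ and $u+t'\tilde a$ differ by $\sum_j\int_{\alpha-t'a_j}^\alpha\pi_j$. By the continuity of translations in $L^1$, this equals $\sum_jt'a_j\pi_j(\alpha)+o(|t|)$ in $L^1(d\alpha)$. Since $|\sum_ja_j\pi_j|\le\epsilon$, we obtain $d_1(u+t'a)\le2\epsilon|t|+o(|t|)$. This proves (11).

For a random variable $s$, let $D(s)$ be the $L^2$ norm of $d_2$ applied to its conditional distribution given $\mathcal G_n$. Then $|D(s)-D(s')|\le\|s-s'\|$. Also $D(s_n)=\|s_n-v_n\|$, because the monotone coupling is optimal.

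Set $\tilde s_n:=u+n^{-1/2}S_n[\kappa-\bar\kappa]$. The kernel $\kappa-\bar\kappa$ is an $L^2$ limit of finite sums $\sum_la_l(z)h_l(z')$ with bounded $a_l$, $\mathbb E(a_l\mid u)=0$, and $h_l\in L^2_0(P)$. For such a sum, apply (11) with $t_l=\frac1n\sum_ih_l(z_i)$. Together with the bound $d_2=O(|t|)$ and the uniform integrability of $n|t|^2$, this gives $D=o(n^{-1/2})$. By approximation, $D(\tilde s_n)=o(n^{-1/2})$. Hence
$$
\sqrt n\,\|s_n-v_n\|\le\sqrt n\,\|s_n-\tilde s_n\|+o(1)=\|\bar\kappa\|+o(1). \tag{12}
$$
In particular, $\sqrt n(v_n-u)$ is bounded in $L^2$.

Both $v_n$ and $u$ are conditionally uniform, so the first expectation in Lemma 3 vanishes. By density, $\sqrt n(v_n-u)$ is asymptotically orthogonal to $S_n[\bar\kappa]$. The variable $S_n[\kappa-\bar\kappa]$ is exactly orthogonal to $S_n[\bar\kappa]$. Therefore
$$
n\|s_n-v_n\|^2=n\|\tilde s_n-v_n\|^2+\|\bar\kappa\|^2+o(1).
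$$
Comparison with (12) gives $n\|\tilde s_n-v_n\|^2\to0$. ∎

**Proof of Theorem 3**

By O1, it suffices to show
$$
\sqrt n(p-u)=S_n[\kappa-\bar\kappa]+S_n[\Pi g]+o(1). \tag{13}
$$
Let $\mathcal F$ be generated by the first $n-m$ observations and their auxiliary variables. For the cell $c$ of the test observation and $0\le j\le J$, set $\gamma_j:=\mathbb P(c\le j\mid\mathcal F)$ and $e_j:=j/J-\gamma_j$. Estimates involving $j$ will be uniform in $j$.

*Step 1: the selected identities.* Given the pilot set, (6) has mean $\|\dot f_l\|^2-2\langle\mathbf 1_{\{F_m\le j/J\}},\dot f_l\rangle$, and it is bounded by $3L^4$. By O2 and Chebyshev's inequality, the events $F_m(z)\le j/J$ and $u\le j/J$ disagree with probability $O(m^{-1/3})$. Also $|\dot f_l|\le L^2$. So the averages of (6) estimate
$$
\|\dot f_l\|^2-2\langle g_{j/J},\dot f_l\rangle=\|\dot f_l-(1-\Pi)g_{j/J}\|^2-\|(1-\Pi)g_{j/J}\|^2
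$$
with an error whose maximum over $l\le L$ has expectation $O(L^6m^{-1/3})\to0$.

The set $\{g_\alpha\}$ is compact in $L^2$. By Lemma 1, $\min_{l\le L}\|\dot f_l-(1-\Pi)g_\alpha\|\to0$ uniformly in $\alpha$. Hence
$$
\mathbb E\|\dot f_{l_j}-(1-\Pi)g_{j/J}\|^2\to0. \tag{14}
$$

*Step 2: the probabilities of the cells.* Given the pilot set, let $v^\circ$ be the probability integral transform of the lexicographically ordered pair $(F_m(z),\omega)$. It is uniform and monotonically coupled with $F_m(z)$. Optimality of this coupling in $L^4$ and O2 give $\|v^\circ-u\|_4=O(m^{-1/2})$.

Let $\hat G_k$ be the empirical distribution function of the values of $v^\circ$ in fold $k$. The probability $\mathbb P(p^\circ\le a\mid\mathcal F,k)$ lies between the order statistics of these values with indices $\lfloor(N+1)a\rfloor$ and $\lfloor(N+1)a\rfloor+1$, where the extreme ones are $0$ and $1$. By the Bahadur–Kiefer theorem (Kiefer 1970), it equals
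$$
a-(\hat G_k(a)-a)
$$
up to a remainder whose supremum over $a$ is $o_P(N^{-1/2})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all moments of $\sqrt N\sup_a|\hat G_k(a)-a|$ are bounded. So the supremum of the remainder is also $o(N^{-1/2})$ in $L^2$.

Take $a:=j/J+W_j^{3-k}$, which is independent of fold $k$ given the pilot set. The events $v^\circ\le a$ and $u\le j/J$ disagree with probability $O(\delta+m^{-1/3})$. So $\hat G_k(a)-a$ equals the mean of $g_{j/J}$ over fold $k$, up to $o(n^{-1/2})$. Average over $k$, and use Lemma 2, (14), and $2N/n\to1$. This gives
$$
e_j=\frac1n\sum_{i=1}^n\Pi g_{j/J}(z_i)+o(n^{-1/2}). \tag{15}
$$
The same description of $\gamma_j$ shows that $\|\max_j|e_j|\|_4=O(\delta)$.

*Step 3: ranks within a cell.* Given $\mathcal F$, let $v$ be the probability integral transform of the lexicographically ordered triple $(c,F_{n-m}(z),\omega)$. Write $v=(1-t)\gamma_{c-1}+t\gamma_c$ with $t\in[0,1]$.

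Condition on $\mathcal F$ and on the test observation with its $k,\omega,\tau'$. Then $M$ is binomial with parameters $m$ and $\gamma_c-\gamma_{c-1}$. Given also $M$, the count $R$ is binomial with parameters $M$ and $t$. Therefore
$$
\mathbb E\Bigl(p-\frac{c-1+t}J\Bigr)^2\le\frac1{J^2}\,\mathbb E\frac1{M+1}\le\frac1{J^2}\,\mathbb E\frac1{m(\gamma_c-\gamma_{c-1})}\le\frac1{Jm}=o(1/n).
$$
In other words,
$$
p=v+(1-t)e_{c-1}+te_c+o(n^{-1/2}). \tag{16}
$$

*Step 4: the boundaries of the cells.* Set $\Delta:=|p^\circ-u|+|F_{n-m}(z)-u|+2\delta$. Since $|p^\circ-\hat G_k(v^\circ)|\le1/N$, we have $\|\Delta\|_4=O(\delta)$. Let $E$ be the event that $u$ is within $\Delta$ of a multiple of $1/J$. Then
$$
\mathbb P(E)\le2Jn^{-1/3}+\mathbb P(\Delta>n^{-1/3})=O(n^{-1/4}).
$$
By Hölder's inequality, any variable with $L^4$ norm $O(\delta)$ is $o(n^{-1/2})$ after multiplication by $\mathbf 1_E$. Outside $E$, we have $c=\lceil Ju\rceil$ and $F_{n-m}(z)\in[(c-1)/J,c/J]$.

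Outside $E$ we use (15), the independence of $u$ from the training sequence, and $\|\Pi g_\alpha-\Pi g_\beta\|^2\le|\alpha-\beta|$. On $E$ we use the bound on $\max_j|e_j|$ and the uniform integrability of $S_n[\Pi g]^2$. Together these give
$$
\sqrt n\bigl((1-t)e_{c-1}+te_c\bigr)=S_n[\Pi g]+o(1). \tag{17}
$$

Finally, let $s$ be the point of $[(c-1)/J,c/J]$ nearest to $F_{n-m}(z)$. Given $\mathcal F$, it is an increasing function of $v$, and $|s-F_{n-m}(z)|\le\Delta\mathbf 1_E$. By O1 and $m/n\to0$, we have $\sqrt n(s-u)=S_n[\kappa]+o(1)$. Neither $s$ nor $v$ depends on the hold-out set, so Lemma 4 applies with $\mathcal G_n$ generated by $\mathcal F$ and that set. It gives $\sqrt n(v-u)=S_n[\kappa-\bar\kappa]+o(1)$. With (16) and (17), this proves (13). ∎

**Proof of Corollary 1**

The scores span the mutually orthogonal spaces generated by $\xi\nabla_\theta\mu$ and by $\xi^2-1$. If $t$ is the standard Gaussian $\alpha$-quantile, then $\mathbb E(g_\alpha\xi\mid x)=-\phi(t)$ and $\mathbb E(g_\alpha(\xi^2-1))=-t\phi(t)$. So $\|\Pi_0g_\alpha\|^2=(\rho+t^2/2)\phi(t)^2$. Substitute this and $\|\Pi g_\alpha\|^2=\alpha(1-\alpha)$ into (3), and use $\int\phi^3=3\int t^2\phi^3=1/(2\sqrt3\pi)$. ∎

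### 6.4 Proofs for Sect. 5

We use one standard fact of algebraic geometry.

**Generic smoothness.** *Let $\Psi$ be a real rational map. For all $\theta$ outside a proper algebraic set, the range of the Jacobian of $\Psi$ at $\theta$ consists exactly of the vectors orthogonal to $\nabla G(\Psi(\theta))$ for every polynomial $G$ with $G\circ\Psi\equiv0$.*

Indeed, the Zariski closure of the image has dimension equal to the generic rank of the Jacobian, and its singular points form a proper subvariety (see, e.g., Shafarevich 2013, Chapter 2).

**Proof of Theorem 4**

The idea is that in a rational model the mean at one object is a ratio of quantities that can be estimated without bias at other objects. These estimates act as replicates.

*Step 1: polynomial identities.* For given objects $x_1,\dots,x_k$, write $\mu_i:=\mu(x_i,\theta)$. Let $\mathcal I$ be the space of polynomials $f(y_1,\dots,y_k)$ whose conditional mean is zero for all $(\theta,\sigma)$.

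This mean is a polynomial in $(\mu_1,\dots,\mu_k,\sigma^2)$. By A3, it still vanishes after multiplying all $\mu_i$ by any constant and changing $\sigma$ arbitrarily. The weight $e^{-\epsilon|y|^2}$ turns $N(\mu,\sigma^2I)$ into a multiple of $N(a\mu,a\sigma^2I)$, where $a=1/(1+2\epsilon\sigma^2)$. So $fe^{-\epsilon|y|^2}$ also has conditional mean zero.

The elements of $\mathcal I$ of bounded degree form the kernel of a matrix that is measurable in the objects. Projecting the monomials onto this kernel gives a spanning set with bounded measurable coefficients. Multiplying its elements by $e^{-\epsilon|y|^2}$ and by bounded functions of the objects produces identities of the model.

Let $h\in T_P$, apply (1), and let $\epsilon\to0$. For $\nu_0^k$-almost all objects we obtain
$$
\mathbb E\Bigl(f\sum_{i=1}^kh(x_i,y_i)\Bigm|x_1,\dots,x_k\Bigr)=0\qquad\text{for all }f\in\mathcal I. \tag{18}
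$$

*Step 2: replicates.* Say that $x_1$ is *recoverable* from $x_2,\dots,x_k$ if there are polynomials $C$ and $D$, affine in each variable, such that
$$
\mu_1D(\mu_2,\dots,\mu_k)\equiv C(\mu_2,\dots,\mu_k),\qquad D(\mu_2,\dots,\mu_k)\not\equiv0, \tag{19}
$$
as functions of $\theta$. Equivalently, adding $\mu_1$ fails to double the dimension of the span of the products $\prod_{i\in S}\mu_i$, $S\subseteq\{2,\dots,k\}$.

Let $q$ bound the degrees in the definition of rationality. For $k$ objects, these products have a common denominator and numerators of degree at most $kq$. Their span therefore has dimension at most $(kq+1)^{\dim\theta}$. Fix $k$ for which this is less than $2^k$. Then, among any $k$ objects, at least one is recoverable from the others.

Let $\mathbf X_0$ be the set of objects that have probability zero of being recoverable from $k-1$ independent draws from $\nu_0$. By the previous paragraph, the probability that $k$ independent draws all lie in $\mathbf X_0$ is zero. So $\nu_0(\mathbf X_0)=0$. It follows that, in almost every sequence $x_1,x_2,\dots$ drawn from $\nu_0$, each $x_i$ is recoverable from infinitely many disjoint blocks.

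For a fixed sequence, all $\theta$ outside countably many proper algebraic sets have two properties:

- In each of these recoveries, $D$ can be chosen not to vanish at $\theta$.
- Generic smoothness holds at $\theta$ for each of the maps $(\mu_1,\dots,\mu_k)$, $k\ge1$.

Both are expressed by ranks of matrices that are jointly measurable in $\theta$ and the objects. By Fubini's theorem, for almost every $\theta$ they hold for almost every sequence. Fix such a $\theta$, any $\sigma$ and $\nu$, and any $h\in T_P$. Then fix a sequence for which all of the above, including (18) for all $k$, holds.

*Step 3: perturbed moments.* Subtracting $\mathbb E(h\mid x)$ from $h$ does not affect (18), so assume that $h_i:=h(x_i,y_i)$ has mean zero. Expectations are now conditional on the objects. Work in the ring $\mathbb R[\varepsilon]$ with $\varepsilon^2=0$, and for a polynomial $f$ in the labels define
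$$
\mathcal E f:=\mathbb Ef+\varepsilon\sum_i\mathbb E(fh_i).
$$
The map $\mathcal E$ is linear and is multiplicative on polynomials in disjoint sets of variables. By (18), it vanishes on $\mathcal I$. Write $\tilde\mu_i:=\mathcal Ey_i=\mu_i+\varepsilon a_i$.

Suppose $(C,D)$ recovers $x_i$ from a block, and evaluate $C$ and $D$ at the labels of that block. Since they are affine in each variable, $y_iD-C\in\mathcal I$. Hence $\mathcal EC=\tilde\mu_i\,\mathcal ED$, and $\mathcal ED$ is invertible.

We claim that, for every polynomial $f(y_1,\dots,y_k,t_1,\dots,t_k)$,
$$
\mathbb E_{\theta',\sigma'}f(y,\mu(\theta'))=0\ \text{ for all }\theta',\sigma'\quad\Longrightarrow\quad\mathcal Ef(y,\tilde\mu)=0. \tag{20}
$$
Let $e$ bound the degree of $f$. For $i\le k$ and $l\le e$, choose pairs $(C_{il},D_{il})$ recovering $x_i$ from blocks that are mutually disjoint and avoid $\{1,\dots,k\}$. In each monomial of $f$, replace $t_i^j$ (including $j=0$) by $\prod_{l\le j}C_{il}\prod_{j<l\le e}D_{il}$. By (19) and independence, the resulting polynomial belongs to $\mathcal I$. Its image under $\mathcal E$ is $\mathcal Ef(y,\tilde\mu)\prod_{i,l}\mathcal ED_{il}$, and (20) follows.

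Apply (20) to
$$
f=(y_i-t_i)^{s+2}-(s+1)(y_i-t_i)^s(y_j-t_j)^2,\qquad i\ne j,\quad s\ge0 .
$$
The case $s=0$ shows that $\mathcal E(y_i-\tilde\mu_i)^2=\sigma^2+\varepsilon b$ with $b$ independent of $i$. The other cases give the recursion for Gaussian central moments. So $\mathcal Ey_i^s$ is the formal $s$th moment of $N(\mu_i+\varepsilon a_i,\sigma^2+\varepsilon b)$. Compare the coefficients of $\varepsilon$. Since polynomials are dense in the Gaussian $L^2$,
$$
h_i=\frac{a_i}\sigma\xi_i+\frac b{2\sigma^2}(\xi_i^2-1). \tag{21}
$$

Next apply (20) to $f=G(t)$, where $G$ is any polynomial relation between $\mu_1,\dots,\mu_k$. This gives $\sum_ia_i\,\partial_iG(\mu)=0$. By generic smoothness, there is a vector $v_k$ with $a_i=v_k'\nabla_\theta\mu(x_i,\theta)$ for all $i\le k$.

*Step 4: conclusion.* All this holds for almost every sequence. So (21) holds for almost every object, with coefficients $a(x)$ and $b(x)$. Since $b(x_1)=b(x_2)$ almost surely, $b$ is constant.

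Almost surely, finitely many of the vectors $(a(x_i),\nabla_\theta\mu(x_i,\theta))$ span the smallest linear space carrying their distribution. Hence $a=v'\nabla_\theta\mu$ almost everywhere, for a single $v$. Thus $h$ is a function of $x$ plus a linear combination of scores.

The reverse inclusion holds because $T_P$ is closed and bounded mean zero functions of $x$ are scores of paths in $\mathcal N$. Both $g_\alpha$ and the scores for $(\theta,\sigma)$ are orthogonal to functions of $x$. So $\Pi g_\alpha=\Pi_0g_\alpha$, and Proposition 1 with Theorems 1 and 3 completes the proof. ∎

**Proof of Theorem 5**

Let $f$ be a symmetric identity of degree $k$, and fix $\sigma$. For $\mathbf x\in\mathbf X^k$ and $t\in\mathbb R^k$, set
$$
H_{\mathbf x}(t):=\mathbb Ef\bigl((x_1,t_1+\sigma\xi_1),\dots,(x_k,t_k+\sigma\xi_k)\bigr).
$$
This extends to an entire function of $t$. Write $\mu(\mathbf x,\theta)$ for the vector of means.

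We first use the classical polarization argument (cf. Halmos 1946). For fixed $\theta$, the function $H_{\mathbf x}(\mu(\mathbf x,\theta))$ is symmetric in $\mathbf x$. It integrates to zero against $\prod_i\varphi(x_i)\,d\nu_0^k$ for every $\varphi$ bounded away from $0$ and $\infty$. Substitute $\varphi=\sum_js_j\varphi_j$ with $s_j>0$, and take the coefficient of $s_1\cdots s_k$. This shows that it integrates to zero against $\prod_i\varphi_i(x_i)$. Every bounded function is a difference of two admissible $\varphi$, so $H_{\mathbf x}(\mu(\mathbf x,\theta))=0$ for almost all $\mathbf x$. By continuity in $\theta$, one null set serves for all $\theta$.

Fix $\mathbf x$ outside this null set, with the means algebraically independent. By A3, the entire function $a\mapsto H_{\mathbf x}(a\mu(\mathbf x,\theta))$ vanishes on an interval around $1$, and so everywhere. Each homogeneous part of the Taylor series of $H_{\mathbf x}$ therefore vanishes at $\mu(\mathbf x,\theta)$ for all $\theta$. These parts are polynomials, so they are zero. Thus $H_{\mathbf x}\equiv0$. Completeness of the Gaussian location family gives $f=0$ almost everywhere.

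Apply this to the symmetrization of $\int_0^1\mathbf 1_{\{Q\le\alpha\}}\,d\tau-\alpha$, where $Q$ is valid for (8). Its integral against $P^{n+1}$ is zero for every $P\ll\nu_0\times\mathrm{Lebesgue}$, which is R2. All gradients vanish, so $T_P=L^2_0(P)$ and the price is (9). ∎

Theorem 6 rests on the following lemma.

**Lemma 5** *Let $\psi$ be meromorphic on $\mathbb C$ and not rational. Let $s_1,s_2,\dots$ be independent real random variables with non-atomic distributions. Almost surely, the functions $t\mapsto\psi(ts_i)$ are algebraically independent over $\mathbb C$.*

*Proof* Let $\mathcal L$ be a finite-dimensional space of meromorphic functions, and let $A\subset\mathbb C\setminus\{0\}$ be countably infinite. We claim that, for all but countably many $\zeta\in\mathbb C$, no element of $\mathcal L$ has a pole on $\zeta A$ and no nonzero element vanishes on all of $\zeta A$.

The statement about poles is clear. For the other, choose a basis with $\ell_i(t)=t^{n_i}(1+O(t))$ at $0$, where the integers $n_i$ are distinct. The powers $t^{n_i}$ are linearly independent on the infinite set $A$. So $\det(a_j^{n_i})\neq0$ for some points $a_j\in A$. Then
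$$
\det\bigl(\ell_i(\zeta a_j)\bigr)=\zeta^{\sum_in_i}\bigl(\det(a_j^{n_i})+O(\zeta)\bigr)
$$
is a nonzero meromorphic function of $\zeta$. It has countably many zeros, which proves the claim.

By Picard's theorem, there is a countably infinite set $\Gamma\subset\mathbb C$ of values that $\psi$ takes infinitely often. Proceed by induction on $k$, fixing $s_1,\dots,s_{k-1}$ for which independence holds. Apply the claim to all pairs $(\mathcal L,A)$ of the following form: $\mathcal L$ is the space of polynomials of degree at most $e$ in $\psi(ts_1),\dots,\psi(ts_{k-1})$, for $e\ge1$, and $A=\psi^{-1}(\gamma)\setminus\{0\}$, for $\gamma\in\Gamma$. There are countably many such pairs. So almost surely $s_k\ne0$ and $\zeta:=1/s_k$ is exceptional for none of them.

Suppose $G(\psi(ts_1),\dots,\psi(ts_k))\equiv0$. For $\gamma\in\Gamma$, the function $G(\psi(ts_1),\dots,\psi(ts_{k-1}),\gamma)$ vanishes on the corresponding set $\zeta A$, and hence identically. By the induction hypothesis, $G(\cdot,\gamma)$ is the zero polynomial. Since $\Gamma$ is infinite, $G=0$. ∎

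**Proof of Theorem 6**

Assumption A1 follows from compactness, and A3 from the presence of $\lambda$. If $\psi$ is rational, so is $\mu$.

Suppose it is not. Two independent objects $x,\tilde x$ differ almost surely. By Fubini's theorem, $\mathbb P(w'x=w'\tilde x)=0$ for almost all $w$. Fix such a $w$ in the interior of the box, and fix $\lambda$. The variables $s_i:=w'x_i$ are non-atomic.

Restrict a polynomial relation between the $\mu(x_i,\cdot)$ to the parameters $(\lambda,tw)$ with $t$ near $1$. It extends by analytic continuation to a relation between the functions $\psi(ts_i)$. By Lemma 5, almost surely there is no such nonzero relation. So $\mu$ is algebraically free. ∎

**Proof of Proposition 2**

Follow the proof of Theorem 5, letting $H_{\mathbf x}(t)$ be the mean of $f$ when the labels have means $t_i$. The algebraic independence of the means was shown in the proof of Theorem 6.

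In the Bernoulli case, $H_{\mathbf x}$ is itself a polynomial, so it is zero. Its values on $\{0,1\}^k$ are those of $f$. In the Poisson case, $e^{\sum_it_i}H_{\mathbf x}(t)=\sum_yf\prod_it_i^{y_i}/y_i!$ is entire. Varying $\lambda$ shows that its homogeneous parts vanish. In both cases $f=0$ for almost all objects and all possible labels, and R2 follows as before. ∎

**Proof of Proposition 3**

Condition S1 is immediate. Condition S2 follows from the linear independence, over polynomials, of distinct Gaussian densities. By (3), it suffices to show that $T_P$ is the span of the scores.

Let $q$ run through the large factorials. Consider the functions $\cos ty$ and $\sin ty$ for $t\in\{1/q,2/q,\dots,q\}$. Their expectations are rational functions of the weights and of $\tan(\mu_j/(2q))$ and $\exp(-\sigma_j^2/(2q^2))$, where $\mu_j$ and $\sigma_j^2$ are the component means and variances. These quantities are smooth coordinates on the box.

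A polynomial relation $G$ between the expectations gives an identity, obtained by using a separate observation for each factor of each monomial. By (1), for $h\in T_P$ the vector of inner products of $h$ with our trigonometric functions is orthogonal to $\nabla G$.

By generic smoothness, for almost all parameter values and each $q$ there is a linear combination $s$ of the scores such that $h-s$ is orthogonal to these functions. The sets of such $s$ form a decreasing sequence of non-empty affine subspaces of a finite-dimensional space. So they have a common element $s$. The Fourier transform of $(h-s)\,dP$ then vanishes at all rational points, and so $h=s$. ∎

## 7 Conclusion

This paper shows that the asymptotic price of exact validity is determined by the polynomial identities of a model. Regular rational Gaussian regression models have enough identities to make the price zero at almost all parameter values. Single-index models with a transcendental meromorphic link and non-atomic objects have only trivial ones, and for them exact parametric prediction is already nonparametric.

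Three questions remain open.

- In the setting of Theorem 5, how fast can the calibration error tend to zero before the price (9) has to be paid?
- Conformal predictive systems produce independent p values in the online mode. Can this property be combined with zero price in rational nonlinear models?
- The ZPM searches through a countable list of identities. It would be useful to have a version based on a few explicit identities, with finite-sample bounds and with the thickness $1/(n+1)$ of the LSPM.
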